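# HYPERSPECTRAL TARGET DETECTION IN UNCERTAIN BACKGROUNDS: THE MINIMAX NUMBER OF PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many linear projections are needed to detect targets from a dictionary of $m$ spectra when the sensor is designed before the covariance of the Gaussian background is known. The designer knows only a compact convex set containing the covariance, and the sensor gain is unrestricted. The sensor must retain a fraction $1/L$ of the least worst-case Mahalanobis distance between targets, which governs the decay of the positive false discovery rate. In the worst case over dictionaries, covariance sets and numbers of bands, the answer for every fixed $L\ge1$ has order $m^{1+1/\lfloor L\rfloor}$, for deterministic and random sensors alike. With a known covariance, $m-1$ projections suffice. For $(\log m)^6\le L\le\sqrt{m/\log m}$, the order is $m/L$ for a sensor that serves all covariances at once. It is $m/L^2$ for a random sensor drawn independently of the background, when the detector is later given the covariance.

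***Index Terms***— Hyperspectral imaging, Target detection, Covariance uncertainty, False discovery rate, Extremal graphs

## 1. TARGET DETECTION IN UNCERTAIN BACKGROUNDS

A compressive spectral imager replaces the $N$ bands of a spectrum by $K$ linear combinations of them. When the task is to locate materials from a dictionary of $m$ known spectra, the designer needs to know how small $K$ can be and what the reduction costs in signal strength.

Krishnamurthy, Raginsky and Willett [1, 2] bounded the positive false discovery rate (pFDR) of such a system for unequal priors, varying signal strengths and a colored Gaussian background. Their measurement matrix is computed from the background covariance. On their real data this covariance had to be estimated, and the estimate fell outside the range covered by their theorem. If the covariance is known exactly, then $m-1$ discriminant filters lose nothing [3]. An instrument whose filters are fixed in advance, however, must work for every background that it may meet.

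We solve the resulting minimax problem for convex sets of covariances and real measurement matrices of unrestricted gain. Allow the sensor to need signals $L$ times stronger than a full spectrometer needs for the same worst-case pFDR exponent. The worst-case number of projections then has the following orders.

| Permitted loss | Known covariance | Uncertain, random sensor | Uncertain, deterministic sensor |
|---|---|---|---|
| $L\ge 1$ fixed | $m$ | $m^{1+1/\lfloor L\rfloor}$ | $m^{1+1/\lfloor L\rfloor}$ |
| $(\log m)^6\le L\le\sqrt{m/\log m}$ | $m/L^2$ | $m/L^2$ | $m/L$ |

Thus no constant increase in signal strength makes $O(m)$ projections sufficient. The exponent is a step function of $L$ that drops at each integer. The converse in the first row holds even when the only unknown is the spectrum of a single interferer, and even when that spectrum is revealed to the detector.

### 1.1. Previous investigations

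Compressive classification has been analyzed in white noise [4], in a known colored background [1, 2], and for Gaussian mixtures with known parameters [5]. Bandeira, Mixon and Recht [6] ask how many random projections keep two convex classes disjoint. These works do not optimize one sensor over an uncertain background for many targets.

For two targets, a single robust matched filter is minimax over a convex set of covariances [7]. Pairwise tests can be combined into a multiple test [8], which uses $\binom m2$ projections. The closest improvement that we know is due to Kamath, Pour, Regehr and Woodruff [9]. They show that $O(m^{3/2}\sqrt{\log m})$ pairwise tests preserve all $\ell_1$ distances among $m$ distributions within a factor of 6. They compare each pair with its own distance, whereas the worst-case pFDR depends on the least distance. For the least distance, in any norm, we obtain $O(m^{7/6})$ at factor 6 and $O(m^{3/2})$ at factor 2, and we show that no linear sensor can improve these orders. Lower bounds for linear dimension reduction such as [10] concern fewer dimensions than points. Ours are superlinear in $m$.

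Several tools come from elsewhere. Graphs without short cycles give lower bounds for metric embeddings [11]. We use graphs with few short paths, studied in [12, 13] and constructed by Conlon [14]. The overlapping splits in Lemma 2 adapt an idea of Indyk [15], and the hashing in the proof of Theorem 1(b) is the count sketch of [16].

## 2. PROBLEM SETUP

We use the observation model of [1],

$$z_i=\Phi(\alpha_i f_i^*+b_i)+n_i,\qquad i=1,\dots,M, \tag{1}$$

in which

- $f_i^*$ is drawn from a dictionary $\mathcal D=\{f^{(1)},\dots,f^{(m)}\}$ of $m\ge2$ distinct unit vectors in $\mathbb R^N$, with positive probabilities $p^{(j)}$;
- the strengths $\alpha_i>0$ are known and may differ between locations;
- $b_i\sim\mathcal N(\mu_b,\Sigma_b)$ is the background, with known mean;
- $n_i\sim\mathcal N(0,\sigma^2I)$ is the sensor noise, with $\sigma>0$;
- $\Phi\in\mathbb R^{K\times N}$ may be deterministic or random, with no constraint on its entries.

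All random quantities are independent. The designer of $\Phi$ knows $\mathcal D$ and a set $\mathcal C$ containing $\Sigma_b$. We assume that $\mathcal C$ is a compact convex set of positive semidefinite matrices, at least one of which is nonsingular. The background may be arbitrarily strong. A basic example is

$$\mathcal C_0=\{\Sigma\succeq0:\ \Sigma_{nn}\le1\text{ for all }n\},$$

which bounds the variance in each band and leaves the correlations unknown. Unless stated otherwise, the detector is given $\Sigma_b$ after $\Phi$ has been chosen.

## 3. TARGET DETECTION APPROACH

Fix $\Phi$. As in [1], subtracting $\Phi\mu_b$ and applying $C_\Phi=(\Phi\Sigma_b\Phi^T+\sigma^2I)^{-1/2}$ turns $z_i$ into $\alpha_iC_\Phi\Phi f_i^*$ plus standard white noise. Put $\Delta_{jl}=f^{(j)}-f^{(l)}$ and $d=\min_{j\ne l}\|C_\Phi\Phi\Delta_{jl}\|$.

A classifier assigns a label to each location. It rejects the hypothesis $f_i^*=f^{(j)}$ when the label is not $j$. If $R$ such rejections are made and $V$ of them are false, then $\mathrm{pFDR}^{(j)}=\mathbb E[V/R\mid R>0]$, taken to be zero if $R=0$ almost surely. Let $\mathrm{pFDR}^{(\max)}$ be the maximum over $j$, and let $Q$ be the standard Gaussian tail function.

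**Proposition 1:** *Let $q=Q(\alpha_{\min}d/2)$. The infimum of $\mathrm{pFDR}^{(\max)}$ over all classifiers lies between*

$$\frac{p_{\min}}{M}\,q\qquad\text{and}\qquad\frac{2(m-1)p_{\max}}{1-p_{\max}}\,q .$$

For any priors, therefore, the best worst-case pFDR decays with exponent $\alpha_{\min}^2d^2/8$. Dividing $d$ by $L$ has the same effect on this exponent as dividing the signal strengths by $L$.

Let $\operatorname{row}\Phi$ be the row space of $\Phi$, and define

$$d_\Sigma^{jl}(\Phi)^2=\sup_{\phi\in\operatorname{row}\Phi}\big\{2\phi^T\Delta_{jl}-\phi^T\Sigma\phi\big\},\qquad d_\Sigma(\Phi)=\min_{j\ne l}d_\Sigma^{jl}(\Phi). \tag{2}$$

Equivalently, $d_\Sigma^{jl}(\Phi)$ is the supremum of $\phi^T\Delta_{jl}$ over $\phi\in\operatorname{row}\Phi$ with $\phi^T\Sigma\phi\le1$. Multiplying $\Phi$ by a gain $\gamma$ amounts to dividing $\sigma$ by $\gamma$, so $d$ increases to $d_{\Sigma_b}(\Phi)$ as $\gamma\to\infty$. The distance guaranteed by a full spectrometer is

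$$\delta=\min_{\Sigma\in\mathcal C}d_\Sigma(I).$$

Let $K_{\rm det}(m,L)$ be the least $K$ such that, for every $N$, $\mathcal D$ and $\mathcal C$, some matrix with $K$ rows satisfies

$$d_\Sigma(\Phi)\ge\delta/L \tag{3}$$

for all $\Sigma\in\mathcal C$. Define $K_{\rm ran}(m,L)$ in the same way, except that $\Phi$ is random and, for each $\Sigma\in\mathcal C$, (3) need only hold with probability at least $1/2$. Clearly $K_{\rm ran}\le K_{\rm det}$.

**Theorem 1:** *Under the assumptions of Sec. 2, the following hold as $m\to\infty$.*

*(a) For each fixed $L\ge1$, with constants depending only on $L$,*

$$K_{\rm det}(m,L)=\Theta\big(m^{1+1/\lfloor L\rfloor}\big),\qquad K_{\rm ran}(m,L)=\Theta\big(m^{1+1/\lfloor L\rfloor}\big).$$

*Moreover, $K_{\rm det}(m,1)=\binom m2$. For an absolute constant $c>0$ and all integers $1\le t\le\log_2m$,*

$$\frac{c\,m^{1+1/t}}{t^5\log m}\le K_{\rm ran}(m,t)\le K_{\rm det}(m,t)\le66\,t\,m^{1+1/t}.$$

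*(b) For fixed $0<\epsilon<1$ and $(\log m)^6\le L\le m^{1-\epsilon}$, we have $K_{\rm det}(m,L)=\Theta(m/L)$, with constants depending only on $\epsilon$.*

*(c) For $(\log m)^6\le L\le\sqrt{m/\log m}$, we have $K_{\rm ran}(m,L)=\Theta(m/L^2)$, with absolute constants.*

All proofs appear in the appendix. By part (a), any fixed loss below 2 requires a constant fraction of one filter per pair. A loss of 2, about 6 dB, reduces the order to $m^{3/2}$, and the next reduction comes at a loss of 3. Randomization does not change these orders. In the range of part (c), by contrast, it removes the worst-case cost of not knowing the covariance.

The converse in (a) uses only rank-one perturbations of one nominal covariance. It therefore also settles the case of a known library of possible interferers.

**Corollary 1:** *Restrict $\mathcal C$ to convex hulls of $S\ge1$ matrices $\Sigma_0+v_kv_k^T$, where $\Sigma_0\succ0$. For fixed $L\ge1$, both minimax numbers are then*

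$$\Theta\big(\min\{m+S,\ m^{1+1/\lfloor L\rfloor}\}\big).$$

We now describe the sensors. The worst-case background level $s(\phi)=\max_{\Sigma\in\mathcal C}(\phi^T\Sigma\phi)^{1/2}$ is a norm. The expression in braces in (2) is continuous, concave in $\phi$ and linear in $\Sigma$. Since $\mathcal C$ is compact and convex, Sion's theorem [17] allows the minimum and supremum to be exchanged. As in [7], this gives

$$\min_{\Sigma\in\mathcal C}d_\Sigma^{jl}(\Phi)=\max\{\phi^T\Delta_{jl}:\ \phi\in\operatorname{row}\Phi,\ s(\phi)\le1\}. \tag{4}$$

In particular $0<\delta<\infty$, and for the upper bounds we rescale $\mathcal C$ so that $\delta=1$. Every pair of labels $u,w\in[m]=\{1,\dots,m\}$ then has a filter $\phi_{uw}$ with $s(\phi_{uw})\le1$ whose response $g_{uw}(j)=\phi_{uw}^Tf^{(j)}$ satisfies

$$|g_{uw}(u)-g_{uw}(w)|\ge1. \tag{5}$$

The next two lemmas hold for any real functions on $[m]$ satisfying (5).

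**Lemma 1:** *For each integer $t\ge1$, one can select at most $66\,t\,m^{1+1/t}$ of these functions so that every pair $j\ne l$ has $|g(j)-g(l)|\ge1/t$ for some selected $g$.*

**Lemma 2:** *Let $\Lambda=160(\log_2m)^4$. There are a list $g_1,\dots,g_D$ of these functions, possibly with repetitions, and weights $1\le\omega_k\le\Lambda$ such that*

$$\sum_k\omega_k^2\le C_0m,\qquad \max_k\ \omega_k|g_k(j)-g_k(l)|\ge1\quad\text{for all }j\ne l,$$

*where $C_0\ge1$ is an absolute constant.*

The sensor for (a) consists of the filters of Lemma 1, which are chosen greedily. The sensor for (b) uses sparse signed sums of the weighted filters of Lemma 2. The sensor for (c) applies an incoherent Gaussian matrix to those weighted filters. None of the designs uses the priors or the signal strengths.

In (a) and (b), each pair of targets is separated by a single row. A detector can compare the output of that row with the midpoint of its two possible means, and accept target $j$ when $j$ wins all of its comparisons. In the large-gain limit this rule obeys the upper bound of Proposition 1 with $d=\delta/L$. It needs no covariance estimate, and the covariance may vary within $\mathcal C$ from one location to another.

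## 4. WORST-CASE EXAMPLES

The converses come from two explicit families of dictionaries.

### 4.1. Spectra Built from a Graph

Call a graph **$(t,x)$-thin** if, for every two distinct vertices $u,w$, some set $F_{uw}$ of at most $x$ edges meets every $u$–$w$ path of length at most $t$.

**Lemma 3:** *(i) For each fixed integer $t\ge1$ there is a constant $x_t$ such that $(t,x_t)$-thin graphs on $m$ vertices with $\Omega(m^{1+1/t})$ edges exist. (ii) For large $m$ and every integer $1\le t\le\log_2m$, there is a $(t,t\lceil3\log_2m\rceil)$-thin graph on $m$ vertices with at least $m^{1+1/t}/4$ edges.*

Let $G=([m],E)$ be $(t,x)$-thin. Create one band for each pair $u<w$, and set

$$f^{(j)}_{uw}=\min\Big\{1,\ \frac{\operatorname{dist}_{G-F_{uw}}(u,j)}{t+1}\Big\}.$$

Add a last band with value $\big(\rho^2-\sum_{u<w}(f_{uw}^{(j)})^2\big)^{1/2}$, where $\rho$ is so large that these values differ by at most $1/(t+1)$. The spectra are nonnegative and have norm $\rho$. Dividing them by $\rho$, and all covariances by $\rho^2$, gives unit vectors and leaves (2) unchanged. We keep the unscaled version.

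In band $uw$, target $u$ has value 0 and target $w$ has value 1. Hence $\delta\ge1$ for every $\mathcal C\subseteq\mathcal C_0$.

For an edge $e=\{j,l\}$ with $j<l$, let $a_e$ be the restriction of $\Delta_{jl}$ to the bands $uw$ with $e\in F_{uw}$. In every other band the two spectra differ by at most $1/(t+1)$. Thus

$$\Delta_{jl}=a_e+\frac{v_e}{t+1},\qquad\|a_e\|_\infty\le1,\quad\|v_e\|_\infty\le1. \tag{6}$$

For $1\le L<t+1$, put $\eta=1-L/(t+1)$ and

$$B=I+\sum_{e\in E}a_ea_e^T,\qquad\Sigma_e=\frac{\eta}{x+1}B+(1-\eta)v_ev_e^T.$$

At most $x$ of the vectors $a_e$ are nonzero in any band. The diagonal entries of $B$ are therefore at most $x+1$, and $\Sigma_e\in\mathcal C_0$.

**Proposition 2:** *For every matrix $\Phi$ with $K$ rows, at most $(x+1)L^2K/\eta^2$ edges $e$ satisfy $d_{\Sigma_e}(\Phi)\ge1/L$.*

For fixed $t$, $x$ and $L$, a sensor with $o(|E|)$ rows thus fails on almost all of these backgrounds.

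### 4.2. Single-Band Spectra

Now let $N=m$, and let the targets be the standard basis vectors.

**Proposition 3:** *Suppose that a matrix with $K$ rows satisfies (3) for all $\Sigma\in\mathcal C$. If $\mathcal C=\mathcal C_0$, then $K\ge m/(2L)$. If $\mathcal C=\{I\}$, then $K\ge(m-1)/L^2$.*

## 5. CONCLUSION

Uncertainty about the background changes the order of the number of projections needed for dictionary-based detection. At any fixed loss $L$, the minimax number grows as $m^{1+1/\lfloor L\rfloor}$, and a greedy selection of robust matched filters attains it. At the large losses covered by Theorem 1(c), incoherent projections placed after a fixed filter bank attain the same order as if the covariance were known.

These are worst-case results, and a particular dictionary may need far fewer projections. We have not optimized the constants. For slowly growing integer $L$, our bounds match only up to logarithmic factors. Limits on gain and spatial correlations are not treated.

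## APPENDIX

**Proof of Proposition 1:** The upper bound is trivial if $d=0$. Otherwise, use the nearest-neighbor rule after whitening. Each wrong label beats the true label with probability at most $q\le1/2$. For the tests concerning target $j$, Bayes' rule gives

$$\mathbb P(f_i^*=f^{(j)}\mid i\text{ rejected})\le\frac{p^{(j)}(m-1)q}{(1-p^{(j)})(1-q)}.$$

As in [1], condition on the set of rejected locations. By independence, the conditional mean of $V/R$ is an average of these posterior probabilities. This proves the upper bound. Only the pairwise error bound was used, so the argument also covers the midpoint rule of Sec. 3.

For any classifier, $\mathrm{pFDR}^{(j)}\ge\mathbb E[V]/M$. Take a pair $j,l$ attaining $d$ and a location of strength $\alpha_{\min}$. The data at other locations are independent of this one. By the Neyman–Pearson lemma, the error probabilities there under $j$ and under $l$ sum to at least $2q$. Hence one of these two targets has $\mathbb E[V]\ge p_{\min}q$. ∎

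**Proof of Lemma 1:** For $t=1$, select all the functions. Let $t\ge2$. We first show that a $(t,x)$-thin graph on $[m]$ with $\kappa m$ edges, where $\kappa\ge2t$, satisfies

$$(\kappa/2)^t\le m(8x)^{t-1}. \tag{7}$$

Let $P_r$ be the largest number of paths of length $r$ between two distinct vertices, so that $P_1\le1$. For $2\le r\le t$, every $u$–$w$ path of length $r$ has an interior vertex among the at most $2x$ endpoints of edges in $F_{uw}$. Splitting the path there gives

$$P_r\le2x\sum_{i=1}^{r-1}P_iP_{r-i}.$$

By induction, $P_r$ is at most $(2x)^{r-1}$ times the $(r-1)$st Catalan number. Hence $P_t\le(8x)^{t-1}$.

Repeatedly deleting vertices of degree less than $\kappa$ leaves a nonempty subgraph of minimum degree at least $\kappa$. At least $(\kappa/2)^t$ paths of length $t$ start at any of its vertices. They have fewer than $m$ possible endpoints, which proves (7).

Now start with the complete graph $H$ on $[m]$. At each step, let $F_{uw}$ be the set of edges of $H$ across which $g_{uw}$ changes by at least $1/t$. Select a function whose set is largest, and delete that set from $H$. If $x$ is its size, then $x\ge1$ as long as $H$ has an edge. By (5) and the triangle inequality, $F_{uw}$ meets every $u$–$w$ path of length at most $t$. Thus $H$ was $(t,x)$-thin before the deletion.

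For an integer $h\ge0$, consider the steps that begin with $\kappa m$ edges, where

$$\kappa\ge2t,\qquad2^{h+1}m^{1/t}\le\kappa<2^{h+2}m^{1/t}.$$

By (7), each deletes at least $2^{ht/(t-1)}/8$ edges. Together they delete at most $2^{h+2}m^{1+1/t}$ edges. Summing over $h$, the number of such steps is at most

$$32\,m^{1+1/t}\sum_{h\ge0}2^{-h/(t-1)}\le64(t-1)m^{1+1/t}.$$

Every other step begins with fewer than $2t\,m^{1+1/t}$ edges, so there are at most that many other steps. When $H$ has no edges left, every pair has been separated by at least $1/t$. ∎

**Proof of Lemma 2:** For $y\ge1$, define

$$\lambda(y)=\log_2(2y),\qquad h(y)=1-\frac1{\lambda(y)},\qquad\omega(y)=160\lambda(y)^4.$$

Let $C_0=\sup_{y\ge1}12\lambda(y)^2\omega(y)^2/y$, which is finite. We show by induction that the pairs in any set $X\subseteq[m]$ of size $n$ can be separated as required, with $\sum\omega_k^2\le C_0nh(n)$. For $n=1$ no function is needed.

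Let $n\ge2$, and choose the function $g$ belonging to some pair in $X$. Its range on $X$ is at least 1. Hence the points less than $1/2$ above its minimum and those less than $1/2$ below its maximum form disjoint sets. After a shift and possibly a sign change, we may assume that $\min_Xg=0$ and that at most $n/2$ points of $X$ have $g<1/2$.

Starting from $y_0=0$, define

$$X_i=\{j\in X:g(j)\le y_i\},\qquad\nu_i=|X_i|,\qquad y_{i+1}=y_i+1/\omega(\nu_i).$$

Stop at the first index $i_0$ for which

$$\nu_{i_0+1}-\nu_{i_0}\le\frac{\nu_{i_0}}{12\lambda(\nu_{i_0})^2}. \tag{8}$$

Such an index exists because the $\nu_i$ are bounded integers. For $r\ge1$, each step before $i_0$ with $2^{r-1}\le\nu_i<2^r$ multiplies $\nu_i$ by more than $1+1/(12(r+1)^2)$. By Bernoulli's inequality, at most $12(r+1)^2\le48r^2$ indices $i\le i_0$ have $\nu_i$ in this range. Therefore

$$y_{i_0+1}\le\sum_{r\ge1}\frac{48r^2}{160r^4}<\frac12 .$$

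Writing $\nu=\nu_{i_0}$ and $\nu'=\nu_{i_0+1}$, we have $1\le\nu\le\nu'\le\min\{2\nu,n/2\}$.

Add $g$ to the list with weight $\omega(\nu)\le\Lambda$. This separates $X_{i_0}$ from $X\setminus X_{i_0+1}$. Every other pair lies within $X_{i_0+1}$ or within $X\setminus X_{i_0}$. Apply the induction hypothesis to these two proper subsets. Since $h$ is increasing and $0\le h\le1$,

$$\begin{aligned}
nh(n)-(n-\nu)h(n-\nu)-\nu'h(\nu')
&\ge\nu h(n)-\nu'h(\nu')\\
&\ge\nu\,[h(2\nu')-h(\nu')]-(\nu'-\nu).
\end{aligned}$$

The bracket equals $1/[\lambda(\nu')(\lambda(\nu')+1)]$, which is at least $1/(6\lambda(\nu)^2)$. By (8), the right side is at least $\nu/(12\lambda(\nu)^2)\ge\omega(\nu)^2/C_0$. This pays for the new weight and completes the induction. ∎

**Proof of Lemma 3:** (i) For $t=1$, take the complete graph and $x_1=1$. For $t\ge2$ we use Conlon's theorem [14]: there is an integer $\ell=\ell(t)$ such that, for every $m$, some graph with $m$ vertices and $\Omega_t(m^{1+1/t})$ edges has at most $\ell$ paths of length exactly $t$ between any two vertices.

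Repeatedly remove all edges at a vertex whose degree is positive and less than $(\ell+2)t$. This loses $O_t(m)$ edges. Suppose that $\ell+1$ paths of a common length $r<t$ still join $u$ to $w$. They cover at most $(\ell+1)t$ vertices. By the degree bound, some path of length $t-r$ starts at $w$ and otherwise avoids those vertices. Appending it produces $\ell+1$ paths of length $t$ with the same endpoints, a contradiction. So each pair is joined by at most $\ell t$ paths of length at most $t$. Choosing one edge from each gives $x_t=\ell t$.

(ii) Include each edge independently with probability $m^{1/t-1}$. By Chebyshev's inequality, there are at least $m^{1+1/t}/4$ edges with probability tending to one, uniformly in $t$. Since $m^{1/t}\ge2$, the expected number of paths of length at most $t$ between two given vertices is at most $\sum_{r=1}^tm^{r/t-1}\le2$.

Edge-disjoint paths occur independently. Hence, as in [18], the probability of $k$ edge-disjoint such paths is at most $2^k/k!$. For $k=\lceil3\log_2m\rceil$ and large $m$, this is at most $m^{-3}$, so with high probability no pair has $k$ of them. Let $F_{uw}$ consist of all edges in a maximal edge-disjoint family of $u$–$w$ paths of length at most $t$. ∎

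**Proof of Proposition 2:** Choose a basis $\{\phi_k\}$ of $\operatorname{row}\Phi$ that is orthonormal for the inner product defined by $B$. Put $\tau_e=\sum_k(\phi_k^Ta_e)^2$. Then

$$\sum_e\tau_e\le\sum_k\phi_k^TB\phi_k\le K,$$

and $(\phi^Ta_e)^2\le\tau_e\,\phi^TB\phi$ for every $\phi\in\operatorname{row}\Phi$. For $e=\{j,l\}$, (6) and the Cauchy–Schwarz inequality give

$$(\phi^T\Delta_{jl})^2\le\left[\frac{(x+1)\tau_e}{\eta}+\frac1{(1-\eta)(t+1)^2}\right]\phi^T\Sigma_e\phi .$$

The second term in the bracket equals $(1-\eta)/L^2$. Hence $d_{\Sigma_e}(\Phi)\ge1/L$ forces $\tau_e\ge\eta^2/((x+1)L^2)$. The bound on $\sum_e\tau_e$ finishes the proof. ∎

**Proof of Proposition 3:** For $\mathcal C_0$ we have $s(\phi)=\|\phi\|_1$ and $\delta=1$. Form an $m\times m$ matrix $T$ whose $j$th row maximizes the $j$th coordinate among all $\phi\in\operatorname{row}\Phi$ with $\|\phi\|_1\le1$. It has rank at most $K$, and its eigenvalues have modulus at most one. Thus $\operatorname{tr}T\le K$, and some pair has $T_{jj}+T_{ll}\le2K/m$. By (4), $1/L\le T_{jj}+T_{ll}$, which gives the first claim.

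For $\mathcal C=\{I\}$ we have $\delta^2=2$. If $P$ is the orthogonal projection onto $\operatorname{row}\Phi$, then

$$\binom m2\frac2{L^2}\le\sum_{j<l}\|P\Delta_{jl}\|^2=\operatorname{tr}\big(P(mI-\mathbf 1\mathbf 1^T)\big)\le mK.\qquad∎$$

**Proof of Theorem 1(a):** Put $t=\lfloor L\rfloor$. The filters selected in Lemma 1 satisfy (3) for all $\Sigma\in\mathcal C$, which proves the upper bounds.

For the converse, use the dictionary of Sec. 4.1 with $\mathcal C=\mathcal C_0$. Suppose that a random matrix satisfies (3) with probability at least $1/2$ for each $\Sigma_e$. The expected number of edges for which it succeeds is at least $|E|/2$. Proposition 2 then gives

$$K\ge\frac{\eta^2|E|}{2(x+1)L^2}. \tag{9}$$

For fixed $L$, apply Lemma 3(i). For $L=t\le\log_2m$, we have $\eta=1/(t+1)$, and Lemma 3(ii) gives the stated bound.

Finally, take $L=t=1$, the complete graph and $F_{uw}=\{uw\}$. Each $\Delta_{uw}$ has an entry of magnitude 1 in band $uw$ and entries of magnitude at most $1/2$ elsewhere. The only $\phi$ with $\|\phi\|_1\le1$ and $\phi^T\Delta_{uw}\ge1$ is therefore a signed coordinate vector of that band. By (4), the row space must contain all $\binom m2$ of these vectors. One filter per pair always suffices, so $K_{\rm det}(m,1)=\binom m2$. ∎

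In the next two proofs, $\psi_k$ denotes $\omega_k$ times the filter whose response is $g_k$ in Lemma 2. Thus $s(\psi_k)\le\omega_k$, and each target difference $\Delta$ has an index $k$ with $|\psi_k^T\Delta|\ge1$.

**Proof of Theorem 1(b):** The lower bound is in Proposition 3. Put $J=\lceil8C_0m/L\rceil$ and $r=\lceil3/\epsilon\rceil$. Then $J\ge2$ and $J^r\ge m^3$. Let $\phi=\sum_k\xi_k\psi_k$, where the $\xi_k$ are independent, equal $\pm1$ with probability $1/(2J)$ each, and otherwise vanish.

The sensor has $r+1$ independent groups of $J$ rows. The first group consists of independent copies of $\phi$. In each other group, every $\psi_k$ is independently added to one uniformly chosen row, with a uniform sign. Every row has the law of $\phi$.

Since $\omega_k\le\Lambda$ and $\sum_k\omega_k\le C_0m$,

$$\mathbb E\exp\Big(\sum_k|\xi_k|\omega_k/\Lambda\Big)\le\exp\Big(\frac{2C_0m}{J\Lambda}\Big)\le\exp\Big(\frac L{4\Lambda}\Big).$$

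Hence $\mathbb P(s(\phi)>L/2)\le\exp(-L/(4\Lambda))$. Here $L/\Lambda$ is at least a constant times $(\log m)^2$. With probability tending to one, all rows therefore have $s\le L/2$.

Fix a difference $\Delta$ and an index $k$ with $|\psi_k^T\Delta|\ge1$. Call a row successful if its inner product with $\Delta$ has magnitude at least $1/2$, and let $\beta$ be the probability that $\phi$ is successful. The first group has no successful row with probability at most $\exp(-J\beta)$.

In any other group, the row containing $\psi_k$ is $\pm\psi_k+\phi'$, where $\phi'$ has the law of $\phi$ conditioned on $\xi_k=0$. This row fails only if $|\phi'^T\Delta|\ge1/2$, which has probability at most $\beta/(1-1/J)\le2\beta$. So all rows fail with probability at most

$$\exp(-J\beta)(2\beta)^r\le(r/J)^r\le r^rm^{-3},$$

since the left side is maximized at $\beta=r/J$.

A union bound over the pairs shows that, for large $m$, some realization has $s\le L/2$ in every row and a successful row for every pair. It satisfies (3) for all $\Sigma\in\mathcal C$ and has $(r+1)J=O_\epsilon(m/L)$ rows. ∎

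**Proof of Theorem 1(c):** The lower bound follows by applying Proposition 3, with $\mathcal C=\{I\}$, to any successful realization. For the upper bound, let $\Psi$ have rows $\psi_k^T$. Set $\Phi=A\Psi$, where $A$ has independent standard Gaussian entries and $K=\lceil96C_0m/L^2\rceil\ge96\log m$ rows.

Fix $\Sigma\in\mathcal C$, a difference $\Delta$, and an index $k$ with $|\psi_k^T\Delta|\ge1$. Let $a$ be column $k$ of $A$. Write $A'$ for $A$ without that column and $\Psi'$ for $\Psi$ without row $k$. The matrix $\Gamma=\Psi'\Sigma\Psi'^T$ has trace at most $C_0m$.

Let $U$ be spanned by $\Psi'\Delta$ and the eigenvectors of $\Gamma$ with eigenvalues above $4C_0m/K$. Then $\dim U\le1+K/4\le K/2$. Let $P$ be the orthogonal projection onto $U^\perp$, and let $\theta$ be the projection of $a$ onto $(A'U)^\perp$.

The vector $\theta$ depends only on $a$ and the restriction of $A'$ to $U$, so it is independent of $A'P$. Also $A'^T\theta\in U^\perp$. Consequently $\zeta=A'^T\theta/\|\theta\|$ has law $\mathcal N(0,P)$. Since $a^T\theta=\|\theta\|^2$, the row space of $\Phi$ contains

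$$\phi=\frac{\Phi^T\theta}{\|\theta\|^2}=\psi_k+\frac{\Psi'^T\zeta}{\|\theta\|}.$$

Because $\Psi'\Delta\in U$, this filter satisfies

$$|\phi^T\Delta|=|\psi_k^T\Delta|\ge1,\qquad(\phi^T\Sigma\phi)^{1/2}\le\Lambda+\frac{(\zeta^T\Gamma\zeta)^{1/2}}{\|\theta\|}.$$

The matrix $P\Gamma P$ has trace at most $C_0m$ and spectral norm at most $4C_0m/K$. Gaussian concentration gives $(\zeta^T\Gamma\zeta)^{1/2}\le2\sqrt{C_0m}$, except with probability at most $\exp(-K/8)$. The variable $\|\theta\|^2$ is chi-squared with at least $K/2$ degrees of freedom. It is therefore at least $K/4$, except with probability at most $\exp(-K/32)$. Outside these two events, for large $m$,

$$(\phi^T\Sigma\phi)^{1/2}\le\Lambda+4\sqrt{C_0m/K}\le L.$$

A union bound over the pairs shows that (3) holds with probability at least $1-m^2\exp(-K/32)\ge1-1/m$. ∎

**Proof of Corollary 1:** For $\Sigma=\Sigma_0+\sum_kc_kv_kv_k^T$ in $\mathcal C$, the maximizing filter in (2) for the full spectrometer is

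$$\Sigma^{-1}\Delta=\Sigma_0^{-1}\Big(\Delta-\sum_kc_k\,(v_k^T\Sigma^{-1}\Delta)\,v_k\Big).$$

The $m-1+S$ filters $\Sigma_0^{-1}\Delta_{j1}$ and $\Sigma_0^{-1}v_k$ therefore lose nothing. Together with Theorem 1(a), this proves the upper bound.

For the lower bound, take the graph of Lemma 3(i) with $t=\lfloor L\rfloor$. Let $\mathcal C$ be the convex hull of the matrices $\Sigma_e$ for $\min\{S,|E|\}$ of its edges, repeating matrices if necessary. Then $\delta\ge1$, and (9) holds with $\min\{S,|E|\}$ in place of $|E|$. Taking instead $\Sigma_0=I$ and all $v_k=0$, Proposition 3 gives $K\ge(m-1)/L^2$. The larger of these two bounds has the claimed order. ∎
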